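# FINAL-MODEL PRIVACY FOR PROXIMAL-ANCHORED DP-SGD WITH ONE SECRET PROBE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A recent analysis bounds the final-model privacy loss of proximal-anchored DP-SGD uniformly in the number of updates $T$. It requires exact Gaussian smoothing of the clipped gradients, which is generally not computable, and an anchor strong enough to make the smoothed update contract. We remove both requirements by evaluating gradients at independent, secret Gaussian probes. One probe per update suffices. Under the earlier interval-contraction condition with allowance $B$, we prove Gaussian differential privacy for every number of probes, including exact smoothing. We also reduce the factor $4e^{2B}$ in the earlier bound to $B+O(\sqrt{B+1})$, whose leading term is optimal. With finitely many probes and any positive constant anchor, the squared privacy parameter is at most its worst-case value for linear losses plus $O(b^{-2}\log b)$, where $b$ is the batch size. This holds uniformly in $T$, the dimension, and the loss. It covers every access pattern without projection, and full batches with any convex projection. Public probes, in contrast, can be as costly as step-wise composition.

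## 1 INTRODUCTION

Private fine-tuning usually publishes one model, whereas the standard accountant for DP-SGD (Abadi et al., 2016) pays for publishing every iterate. Privacy amplification by iteration (PABI) narrows this gap when the updates bring nearby states together (Feldman et al., 2018; Altschuler & Talwar, 2022). For a deep network, that property is rarely verifiable.

Anonymous (2026) obtains it by design. Each gradient is clipped to norm $C$ and averaged over a Gaussian perturbation of the parameters at scale $\tau$. The averaged field is Lipschitz with constant $L=C\sqrt{2/\pi}/\tau$. With step size $\eta$ and a quadratic anchor of strength $\lambda$, the update is then Lipschitz with constant $c=|1-\eta\lambda|+\eta L$. Suppose that the product of these factors over any $k$ consecutive updates is at most $e^{B-\gamma k}$. Theorem 2 of that paper shows that the final model costs no more than $4e^{2B}/(1-e^{-\gamma})$ single updates in Rényi differential privacy (RDP).

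This result has two restrictions. First, it concerns the exact Gaussian expectation. An implementation averages finitely many probes, and Anonymous (2026) explicitly leaves that mechanism outside the theorem. Second, for constant parameters the interval condition can hold at all horizons only if $\lambda>L$. The anchored field is then globally strongly monotone, which is the property that strong convexity supplies in earlier work. We therefore ask:

*Does the finite-probe algorithm have a sharp, $T$-independent final-model guarantee for arbitrary losses, even when its update does not contract?*

The answer is yes, provided that the probes are independent and kept secret.

▷ Gradients depend on the model only through the probe points. Once the analysis reveals those points, two runs approach each other at the rate $\rho=|1-\eta\lambda|$ of the anchor alone. The runs are only $O(1/b)$ apart, so revealing a probe costs $O(1/b^2)$.

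▷ Revealing every probe would still give a cost linear in $T$. We reveal only recent probes and show that older accesses are forgotten. A finite-probe update may be discontinuous, but the *law of the final model* is Lipschitz in the current state, with the same propagation factor $c$ as under exact smoothing.

▷ When $c\ge1$, we apply a related argument to blocks of updates. It gives a finite forgetting time that does not depend on the privacy noise, the batch size, or the dimension.

Our contributions are the following.

- We give a final-model certificate in Gaussian differential privacy (GDP) for the finite-probe algorithm. It has no approximation error or failure probability (Theorem 1).
- We strengthen the epoch-independent theorem of Anonymous (2026). The new bound holds for every number of probes, has a smaller constant for every $B$, and has the optimal linear dependence on $B$ (Theorem 2). The adaptive guarantee improves in the same way (Theorem 4).
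- We remove the contraction hypothesis and identify the exact leading constant (Theorem 3). We also show that public probes and exact smoothing can both exceed that constant (Proposition 1).

## 2 PRELIMINARIES

### 2.1 NOTATION

We keep the setting of Anonymous (2026). A dataset $D=(z_1,\dots,z_n)$ has $n$ public slots, each holding a record or the empty symbol $\emptyset$. Neighbors $D\sim D'$ differ in one slot $i^\star$, which is empty in one of them. The batches $S_0,\dots,S_{T-1}$ are public and have size $b$. The access pattern is $I_t=\mathbf 1\{i^\star\in S_t\}$.

We write $\Phi$ for the standard normal distribution function and set
$$\mathrm{tv}(\mu)=2\Phi(\mu/2)-1 .$$
This is the total variation distance between $\mathcal N(0,1)$ and $\mathcal N(\mu,1)$. It is concave on $[0,\infty)$ and satisfies $\mathrm{tv}(\mu)\le\mu/\sqrt{2\pi}$. For a law $P$, a function $\psi$, and a Markov kernel $\mathsf F$, we write $P\psi=\int\psi\,dP$ and $P\mathsf F=\int\mathsf F(w)\,P(dw)$.

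### 2.2 DIFFERENTIAL PRIVACY

**Definition 1** (Gaussian distance). *The distance $\mathsf d_G(P,Q)\in[0,\infty]$ is the least $\mu$ such that $P\psi\le\Phi(\Phi^{-1}(Q\psi)+\mu)$ for every measurable $\psi$ with values in $[0,1]$.*

A mechanism $\mathcal M$ is $\mu$-GDP if $\mathsf d_G(\mathcal M(D),\mathcal M(D'))\le\mu$ for all neighbors (Dong et al., 2022). Symmetry of $\mathsf d_G$ follows by replacing $\psi$ with $1-\psi$, and the triangle inequality is immediate. We use three facts from Dong et al. (2022).

**(G1)** $\mathsf d_G(\mathcal N(x,s^2I),\mathcal N(y,s^2I))=\|x-y\|/s$, and post-processing does not increase $\mathsf d_G$.

**(G2)** Suppose $\mathsf d_G(P,Q)\le\mu$ and $\mathsf d_G(\mathsf F(w),\mathsf F'(w))\le\mu'$ for all $w$. Then the two joint laws of input and output are within distance $\sqrt{\mu^2+\mu'^2}$, and hence so are $P\mathsf F$ and $Q\mathsf F'$.

**(G3)** If $\mathsf d_G(P,Q)\le\mu$, then $D_\alpha(P\|Q)\le\alpha\mu^2/2$ for every Rényi order $\alpha>1$.

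The case $\mu=0$ of (G2) lets us condition on any variable that has the same law in both runs. We call a kernel $\mathsf F$ on $\mathbb R^d$ *$\Lambda$-Lipschitz* if $\mathsf d_G(\mathsf F(x),\mathsf F(y))\le\Lambda\|x-y\|$ for all $x,y$.

## 3 RELATED WORK

### 3.1 PRIVACY AMPLIFICATION BY ITERATION

Convergent last-iterate bounds were first proved for smooth losses that are strongly convex, or convex on a bounded domain (Chourasia et al., 2021; Ye & Shokri, 2022; Altschuler & Talwar, 2022). Bok et al. (2024) carried PABI over to GDP by shifted interpolation and found the exact parameter for full-batch strongly convex problems. Our treatment of recent updates adapts their argument and the causal shift allocation of Anonymous (2026).

For nonconvex or nonsmooth losses, the convergent bounds of Asoodeh & Diaz (2023), Chien & Li (2025), Bravo et al. (2025), and Kong & Ribero (2025) use a bounded domain. Bertazzi et al. (2025) give time-uniform guarantees for nonconvex Langevin algorithms on an unbounded domain through a change of measure. Chien et al. (2026) treat random zeroth-order updates for smooth losses on a bounded domain, paying a failure probability for a pointwise Lipschitz estimate.

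Steinke et al. (2024) propose the linear-loss value as a heuristic for last-iterate privacy. For ordinary DP-SGD it is not a worst-case bound, and hiding the iterates may give no amplification (Annamalai, 2024). Theorem 3 shows that, for public batches, secret probes and an anchor make the linear-loss value correct to leading order. We know of no published bound that attains this value uniformly over horizons, dimensions, and losses.

### 3.2 RANDOMIZED SMOOTHING AND FORGETTING

Wang et al. (2021) use randomized smoothing in private training to improve utility. Anonymous (2026) uses its exact expectation to certify a Lipschitz constant. Here the randomness of the probes is itself a source of privacy.

Our tools have classical origins. Lemma 1 is an analogue for $\mathsf d_G$ of the contraction inequality of Dobrushin (1956), whose use for privacy amplification is due to Balle et al. (2019). We prove it for completeness and do not count it as a contribution. The proof uses the comparison of log-concave and exponential densities familiar from localization (Kannan et al., 1995), and a single-crossing test for skewness (MacGillivray, 1981). The unprojected case of Theorem 3 uses the filter of Kalman (1960). It is close in spirit to the analysis of adaptive Gaussian matrix mechanisms by Denisov et al. (2022).

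## 4 CERTIFICATION FRAMEWORK

We define the mechanism, state a certificate for a given access pattern, and derive two bounds that are uniform in $T$. Proofs are in Appendix A.

### 4.1 DP PROXIMAL-ANCHORED SGD WITH SECRET PROBES

We work in the rescaled coordinates $\phi\in\mathbb R^d$ of Anonymous (2026), where the initialization and anchor are $\phi_0=0$. The released model is a public affine function of $\phi_T$. Let $\Pi$ be the projection onto a closed convex set $\mathcal K\ni0$, possibly $\mathbb R^d$. Let $v_z:\mathbb R^d\to\mathbb R^d$ be the clipped gradient of record $z$. We assume only that $v_z$ is measurable, $\|v_z\|\le C$, and $v_\emptyset=0$.

Fix public $\eta_t,\sigma_t,\tau_t>0$ and $\lambda_t\ge0$, and put $s_t=\eta_t\sigma_t$. With $K\ge1$ probes, update $t$ is
$$
\begin{aligned}
p_{t,k}&=\phi_t+\tau_t\xi_{t,k},\qquad k=1,\dots,K,\\
\widehat g_t^D(p_t)&=\frac1b\sum_{i\in S_t}\Big[\frac1K\sum_{k=1}^Kv_{z_i}(p_{t,k})+\kappa_tr_{t,z_i}\Big],\\
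\phi_{t+1}&=\Pi\big[(1-\eta_t\lambda_t)\phi_t-\eta_t\widehat g_t^D(p_t)+s_t\zeta_t\big].
\end{aligned}\tag{1}
$$
All $\xi_{t,k}$ and $\zeta_t$ are independent $\mathcal N(0,I_d)$ vectors, and none is released. For $K=1$, an update uses one gradient per record, as ordinary DP-SGD does. We write $K=\infty$ when the probe average is replaced by its expectation. This is the mechanism certified by Anonymous (2026).

The optional reference correction has $\kappa_t\in[0,1]$, $\|r_{t,z}\|\le R_t$, and $r_{t,\emptyset}=0$. It may depend on $z$ and on auxiliary randomness independent of all $\xi$ and $\zeta$. Thus it covers the exact correction of Anonymous (2026), as well as an estimate computed with separate probes. We condition on the auxiliary randomness throughout.

The public coefficients are
$$
a_t=\frac{\eta_t(C+\kappa_tR_t)}b,\qquad \rho_t=|1-\eta_t\lambda_t|,\qquad L_t=\frac C{\tau_t}\sqrt{\frac2\pi},\qquad c_t=\rho_t+\eta_tL_t .
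$$
For neighbors and any common probe points $p$,
$$\eta_t\|\widehat g_t^D(p)-\widehat g_t^{D'}(p)\|\le a_tI_t.\tag{2}$$
Let $\mathcal M(D)$ be the law of $\phi_T$. Let $\mu(I)$ be the supremum of $\mathsf d_G(\mathcal M(D),\mathcal M(D'))$ over all admissible gradient maps and all neighbors with pattern $I$. Maximizing over the changed slot gives the GDP guarantee.

### 4.2 FINAL-MODEL PRIVACY CERTIFICATE

Let $\mathsf F_t^D(x)$ be the law of $\phi_T$ when the run on $D$ starts from $\phi_t=x\in\mathbb R^d$. Define
$$\widehat{\mathsf F}_t^D(y)=\mathbb E\,\mathsf F_{t+1}^D\big(\Pi[y+s_t\zeta_t]\big),$$
the law of $\phi_T$ given the state $y$ just before noise is added at update $t$. We call $\Lambda_0,\dots,\Lambda_{T-1}$ *influence bounds* if $\widehat{\mathsf F}_t^D$ is $\Lambda_t$-Lipschitz for every $t$, every dataset, and all admissible gradient maps.

For a cut $m\in\{0,\dots,T\}$, a schedule $(u,h)$ is *feasible from $m$* if
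$$h_m=h_T=0,\qquad u_t\ge0,\qquad h_{t+1}=\rho_th_t+a_tI_t-u_t\ge0\quad(m\le t<T).\tag{3}$$
This is the causal recursion of Anonymous (2026) with the smaller factor $\rho_t$ in place of $c_t$.

**Theorem 1** (Secret-probe certificate). *For every finite $K$, all influence bounds $\Lambda_t$, every cut $m$, and every schedule feasible from $m$,*
$$
\mu(I)\le\Bigg(\sum_{t=m}^{T-1}\Big[\frac{u_t^2}{s_t^2}+\frac{Kh_t^2}{\tau_t^2}\Big]\Bigg)^{1/2}+\sum_{t<m}a_tI_t\Lambda_t.\tag{4}
$$
*For $K=\infty$, the bound holds for the schedule $u_t=a_tI_t$, $h_t=0$, with the probe terms omitted.*

The first term pays for the allocated shifts and for revealing the recent probes. The second pays for accesses before the cut.

### 4.3 VERIFIABLE CONDITIONS FOR AN EPOCH-INDEPENDENT CERTIFICATE

Both of our influence bounds use the following inequality.

**Lemma 1** (Dobrushin-type inequality). *Let $\mu,\Delta<\infty$. If $\mathsf d_G(P,Q)\le\mu$ and $\mathsf d_G(\mathsf F(w),\mathsf F(w'))\le\Delta$ for all $w,w'$, then*
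$$\mathsf d_G(P\mathsf F,Q\mathsf F)\le\mathrm{tv}(\mu)\,\Delta .$$

One probe can move the next state by at most $2\eta_tC/K$. Applying Lemma 1 to each probe in turn recovers the factor $c_t$ with no loss.

**Lemma 2** (Propagation with any number of probes). *Put $w_t=\prod_{j=t+1}^{T-1}c_j$. For every $K\in\{1,2,\dots,\infty\}$, the numbers*
$$\Lambda_t=w_t\Big(\sum_{j=t}^{T-1}w_j^2s_j^2\Big)^{-1/2}\tag{5}$$
*are influence bounds.*

These numbers, and then (4) for a given schedule, are computable in $O(T)$ time. The interval condition of Anonymous (2026) asks for $B\ge0$ and $\gamma>0$ such that
$$\prod_{t=j}^{k-1}c_t\le e^{B-\gamma(k-j)}\qquad(0\le j<k\le T).\tag{6}$$

**Theorem 2** (Epoch-independent certificate). *Let $\eta_t=\eta$, $\sigma_t=\sigma$, and $e_\star=\max_ta_t$, and assume (6). For every $K\in\{1,2,\dots,\infty\}$ and every pattern $I$,*
$$
\mu(I)^2\le\frac{e_\star^2}{\eta^2\sigma^2}\min\Big\{T,\frac{\Psi(B)}{1-e^{-\gamma}}\Big\},\qquad\Psi(B)=\Big(\sqrt{B+\tfrac32}+\tfrac35\Big)^2.\tag{7}
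$$
*For each $B$ and $K$, the statement becomes false if $\Psi(B)$ is replaced by a number below $B+\frac32$.*

By (G3), this gives the RDP bound of Anonymous (2026, Theorem 2) with $\Psi(B)$ in place of $4e^{2B}$. We have $\Psi(B)\le3.33+1.5B<4e^{2B}$. At $B=2$, the factor falls from about $218$ to about $6.1$.

### 4.4 A SHARP CERTIFICATE WITHOUT CONTRACTION

In this subsection $K$ is finite, the public parameters are constant in $t$, and $0<\eta\lambda\le1$. Thus $\rho=1-\eta\lambda<1$, while $c$ may be arbitrarily large. Define
$$\nu=\frac{\sqrt K}{\tau\sqrt{1-\rho^2}},\qquad\Gamma=\frac{2C\nu}\lambda,\qquad A=\frac{\Gamma}{\sqrt{2\pi}\,\mathrm{tv}(\Gamma)}\ge1 .$$
Let $n_0$ be the least positive integer with $\rho^{n_0}A\le\Phi(-\Gamma/2)$.

**Lemma 3** (Forgetting for every positive anchor). *The numbers $\Lambda_t=Me^{-(T-1-t)/W}$ are influence bounds for*
$$M=2A\sqrt{\nu^2+s^{-2}},\qquad W=\frac{n_0}{\Phi(-\Gamma/2)}.$$
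*If $c<1$, one may instead take $M=1/s$ and $W=1/\log(1/c)$.*

The forgetting time $W$ does not involve $\sigma$ or $b$. It therefore stays fixed when the privacy noise is reduced in proportion to $1/b$.

Our leading terms are
$$
\mu_{\rm lin}(I)^2=\frac{a^2}{s^2}\cdot\frac{\big(\sum_{t<T}\rho^{T-1-t}I_t\big)^2}{\sum_{j<T}\rho^{2j}},\qquad
\mu_{\rm caus}(I)^2=\min_{(u,h)\text{ feasible from }0}\ \sum_{t<T}\frac{u_t^2}{s^2}.
$$
Set $\mu_*=\mu_{\rm lin}$ if $\mathcal K=\mathbb R^d$, and $\mu_*=\mu_{\rm caus}$ otherwise. Let $\bar h=a/(1-\rho)=(C+\kappa R)/(\lambda b)$.

**Theorem 3** (Sharp certificate without contraction). *Take $(M,W)$ from Lemma 3.*

*(a) For all $T$, all $I$, and every integer $N\ge1$,*
$$
\mu(I)\le\Bigg(\frac{\mu_*(I)^2}{1-\rho^{2N}}+\frac{K\bar h^2}{\tau^2}\Big(N+\frac1{1-\rho^2}\Big)\Bigg)^{1/2}+aM(1+W)e^{-N/W}.\tag{8}
$$
*In addition,*
$$\mu(I)^2\le\mu_*(I)^2+\frac{K\bar h^2}{\tau^2}\Big(T+\frac1{1-\rho^2}\Big).\tag{9}$$

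*(b) Fix $\eta,\lambda,\tau,C,\kappa,R,K$ and the one-step parameter $\mu_1=a/s$. As $b\to\infty$,*
$$\mu(I)^2\le\mu_*(I)^2+O\Big(\frac{\log b}{b^2}\Big),\tag{10}$$
*uniformly in $T$, $d$, $I$, and $\mathcal K$.*

*(c) If $\mathcal K=\mathbb R^d$ and $\kappa=0$, then $\mu(I)\ge\mu_{\rm lin}(I)$ for every $I$. For $I\equiv1$, we have $\mu_{\rm caus}^2=\mu_{\rm lin}^2=\mu_1^2E_T(\rho)$, where*
$$E_T(x)=\frac{\big(\sum_{j<T}x^j\big)^2}{\sum_{j<T}x^{2j}}.$$

For $0\le x<1$, we have $E_T(x)=\frac{1+x}{1-x}\cdot\frac{1-x^T}{1+x^T}$, and $E_T(1)=T$. Hence the full-batch leading term is the exact value that Bok et al. (2024) obtain for strongly convex problems with contraction factor $\rho$. Here it applies to arbitrary losses.

The next result shows that this gain depends on how the smoothing is implemented.

**Proposition 1** (Three ways to smooth). *Take full batches, $\mathcal K=\mathbb R^d$, and $\kappa=0$. Fix $T$ and let $b\to\infty$ as in Theorem 3(b). The worst-case parameter $\mu$ behaves as follows.*

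1. *With fixed public probe vectors $\xi_{t,k}$ and $d>KT$: $\liminf\mu^2/\mu_1^2\ge T$.*
2. *With exact smoothing: $\liminf\mu^2/\mu_1^2\ge E_T(c)$.*
3. *With $K$ secret probes: $\lim\mu^2/\mu_1^2=E_T(\rho)$.*

The first case is the finite-probe implementation described by Anonymous (2026, Eq. 6), so that implementation cannot satisfy (7) in general. For $T\ge2$, the function $E_T$ is strictly increasing on $[0,1]$. When $c\le1$ and $b$ is large, one secret probe is therefore strictly more private than the exact expectation.

## 5 CERTIFICATION-ADAPTIVE ALGORITHM

Algorithm 2 of Anonymous (2026) selects the anchors from privatized monitor bits. Let $\eta_t=\eta$, $\sigma_t=\sigma$, and $\bar a_t=(C+\kappa_tR_t)/b$. For each checkpoint $t$ in a public set $\mathcal Q$, a bit is obtained by adding $\mathcal N(0,\sigma_{\rm m}^2)$ noise to the norm of the batch field at $\phi_0$ and thresholding. The controller uses only these bits and public quantities to choose each $\lambda_t$ and a stopping time at most $T$. On every completed update it maintains
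$$H_{t+1}=\max\{0,H_t+\log c_t+\gamma\}\le B_\star,\qquad H_0=0.$$
We run this controller with update (1), using separate independent probes for the monitor queries.

**Theorem 4** (Privacy of adaptive training). *For every $K\in\{1,2,\dots,\infty\}$, the monitor bits and the final model are jointly $\mu$-GDP, where*
$$\mu^2=\sum_{t\in\mathcal Q}\frac{\bar a_t^2}{\sigma_{\rm m}^2}+\frac{\max_t\bar a_t^2}{\sigma^2}\min\Big\{T,\frac{\Psi(B_\star)}{1-e^{-\gamma}}\Big\}.$$

## 6 NUMERICAL EVALUATION

We evaluate the formulas at $b=8192$, $\mu_1=1/12$, $\eta\lambda=0.1$, $\kappa=0$, and $\mathcal K=\mathbb R^d$. No model is trained. The entries are bounds on $\mu^2/\mu_1^2$, the equivalent number of composed updates. RDP bounds are divided by $\alpha\mu_1^2/2$.

| Bound | Full batch, $c=0.95$, $T\to\infty$ | Last of 20 cyclic batches, $c=0.95$, $T\to\infty$ | Full batch, $c=1.4$, $T=500$ |
|---|---|---|---|
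| Anonymous (2026), envelope, $K=\infty$ | 80 | 80 | 500 |
| Anonymous (2026), causal, $K=\infty$ | 39 | at least 1 | 500 |
| Theorem 2, any $K$ | 66.6 | 66.6 | 500 |
| Theorem 3, $K=1$ | 19.001 | 0.247 | 19.05 |
| Lower bound from linear losses | 19 | 0.246 | 18.999 |

The first two columns use $B=0$, $e^{-\gamma}=0.95$, and (8) with $N=300$. There $\bar h^2/\tau^2=\pi/(8b^2)$. In the second column, $T$ runs through multiples of 20. The third column has a ten times smaller smoothing scale and uses (9).

## 7 CONCLUSION

One secret probe per update gives proximal-anchored DP-SGD a horizon-independent GDP guarantee for arbitrary losses and any positive constant anchor. For large batches, the guarantee matches the linear-loss value without projection, and for full batches with projection. Under interval contraction, the dependence on the allowance is linear for every number of probes.

The results have limits. When $c\ge1$, our forgetting time is exponential in $\Gamma^2$, so (9) may be more useful than (8) at moderate batch sizes. For very large $K$, we do not claim that Theorem 1 improves the earlier pattern-specific certificate. We have not shown that $\mu_{\rm caus}$ is sharp for general patterns with projection. Antithetic probes, and probes reused in the reference correction, are not covered. We make no claim about utility.

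## A PROOFS FOR THE CERTIFICATION FRAMEWORK

We first prove the three lemmas, then Theorems 1–3 and Proposition 1. In Sections A.2 and A.3 the dataset is fixed and omitted from the notation.

### A.1 PROOF OF LEMMA 1

We may assume $\mu,\Delta>0$. For a standard normal $Z$ and $\epsilon\in\mathbb R$, put
$$\delta_+(\epsilon)=\mathbb E\big(e^{\mu Z-\mu^2/2}-e^\epsilon\big)_+,\qquad\delta_-(\epsilon)=\mathbb E\big(e^\epsilon-e^{\mu Z-\mu^2/2}\big)_+,\qquad H=\log\frac{\delta_-}{\delta_+}.$$
Then $0<\delta_+<1$, $\delta_->0$, $\delta_--\delta_+=e^\epsilon-1$, and $\delta_\pm(0)=\mathrm{tv}(\mu)$. In particular, $H'(0)=1/\mathrm{tv}(\mu)$.

**Step 1: a scalar inequality.** We show that
$$H(\epsilon)/\epsilon\ge1/\mathrm{tv}(\mu)\qquad(\epsilon\ne0).\tag{11}$$
Write $\epsilon=\mu x$ and substitute $Z=x+\mu/2\pm y$ in the integrals for $\delta_\pm$. Their prefactors agree, and we obtain
$$H(\mu x)=\mathcal L(x)-\mathcal L(-x),\qquad\mathcal L(x)=\log\int_0^\infty\sinh(\mu y/2)\,e^{xy-y^2/2}\,dy.$$
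The derivative $\mathcal L'''(x)$ is the third central moment of the density $f$ proportional to this integrand. Extend $f$ by zero to $(-\infty,0]$ and let $\bar y$ be its mean.

The function $(\log f)''(y)=-1-(\mu/2)^2/\sinh^2(\mu y/2)$ is increasing. Hence $r\mapsto\log f(\bar y+r)-\log f(\bar y-r)$ is convex on $[0,\bar y)$ and vanishes at $0$. Also $f(\bar y-r)=0$ for $r\ge\bar y$. Thus, for some $r_0\ge0$, the difference $f(\bar y+r)-f(\bar y-r)$ is nonpositive on $(0,r_0)$ and nonnegative on $(r_0,\infty)$. Its integral against $r$ is zero, so
$$\mathcal L'''(x)=\int_0^\infty r(r^2-r_0^2)\big[f(\bar y+r)-f(\bar y-r)\big]\,dr\ge0.$$
Therefore $\mathcal L'$ is convex. For $x>0$ we get
$$H(\mu x)=\int_{-x}^x\mathcal L'\ge2x\mathcal L'(0)=\mu xH'(0).$$
Since $H$ is odd, (11) follows.

**Step 2: reduction to three intervals.** Fix a test $\psi$. If $\mathsf F(w)\psi\in\{0,1\}$ for some $w$, then it has that value for all $w$, and there is nothing to prove. Otherwise $\Phi^{-1}(\mathsf F(w)\psi)$ lies in an interval $[y_0,y_3]$ of length $\Delta$. Put $y_1=\Phi^{-1}(Q\mathsf F\psi)$ and $y_2=\Phi^{-1}(P\mathsf F\psi)$. Both lie in $[y_0,y_3]$. We must show $y_2-y_1\le\mathrm{tv}(\mu)\Delta$, so assume $y_1<y_2$.

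Let $m_i$ be the standard Gaussian mass of $[y_{i-1},y_i]$ for $i=1,2,3$. Define the test
$$\psi'(w)=\frac{\mathsf F(w)\psi-\Phi(y_0)}{m_1+m_2+m_3}\in[0,1].$$
If $Q\psi'=\Phi(x)$, then $P\psi'\le\Phi(x+\mu)=\mathbb E[e^{\mu Z-\mu^2/2}\mathbf 1\{Z>-x\}]$. Hence $P\psi'-e^\epsilon Q\psi'\le\delta_+(\epsilon)$ for all real $\epsilon$. In terms of the masses, this reads
$$m_1+m_2-e^\epsilon m_1\le\delta_+(\epsilon)\,(m_1+m_2+m_3),\tag{12}$$
or equivalently $(1-\delta_+)m_2\le\delta_-m_1+\delta_+m_3$.

**Step 3: exponential comparison.** Replace the Gaussian density by the multiple of $e^{\beta y}$ that agrees with it at $y_1$ and $y_2$. By log-concavity, $m_2$ does not increase and $m_1,m_3$ do not decrease. The second form of (12) shows that it remains true for the new masses.

Choose $\epsilon=\beta(y_2-y_1)$. If $\beta=0$, then (12) is the desired inequality. Otherwise, evaluating the exponential integrals in (12) gives
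$$\frac{e^\epsilon-1}\beta\le\delta_+(\epsilon)\frac{e^{\beta\Delta}-1}\beta,\qquad\text{that is,}\qquad\frac{e^{H(\epsilon)}-e^{\beta\Delta}}\beta\le0.$$
For either sign of $\beta$, this yields $\Delta\ge H(\epsilon)/\beta=(y_2-y_1)H(\epsilon)/\epsilon$. Now apply (11). □

### A.2 PROOF OF LEMMA 2

Fix $x,y\in\mathbb R^d$ and put $r=\|x-y\|$.

**Probe step.** We claim that if $\widehat{\mathsf F}_t$ is $\Lambda$-Lipschitz, then $\mathsf F_t$ is $c_t\Lambda$-Lipschitz. For finite $K$,
$$\mathsf F_t(x)=\mathbb E\,\widehat{\mathsf F}_t\big((1-\eta_t\lambda_t)x-\eta_t\widehat g_t(p)\big),\qquad p_1,\dots,p_K\ \text{i.i.d.}\ \mathcal N(x,\tau_t^2I).$$
First replace $x$ by $y$ in the linear term only. Conditioning on $p$ shows that the law moves by at most $\rho_t\Lambda r$.

Next move the centers of the probes from $x$ to $y$, one at a time. For probe $k$, condition on the other probes, which are independent of it. Its two laws are at distance $r/\tau_t$. As $p_k$ varies, the argument of $\widehat{\mathsf F}_t$ stays in a set of diameter at most $2\eta_tC/K$. By Lemma 1, this replacement moves the law by at most
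$$\mathrm{tv}(r/\tau_t)\,\frac{2\eta_tC\Lambda}K\le\frac{\eta_tL_t\Lambda r}K.$$
Summing the $K+1$ contributions proves the claim.

For $K=\infty$, the averaged fields at $x$ and $y$ differ by at most $2C\,\mathrm{tv}(r/\tau_t)\le L_tr$, as in Anonymous (2026, Lemma 2). The claim then follows directly.

**Noise step.** Suppose that $\mathsf F_{t+1}$ is $\Lambda$-Lipschitz. Fix $\beta\in[0,1]$ and write
$$x+s_t\zeta=w+(1-\beta)(x-y),\qquad w=y+\beta(x-y)+s_t\zeta .$$
The laws of $w$ and $y+s_t\zeta$ are at distance $\beta r/s_t$. For each $w$, the laws $\mathsf F_{t+1}(\Pi[w+(1-\beta)(x-y)])$ and $\mathsf F_{t+1}(\Pi w)$ are within $(1-\beta)\Lambda r$, because $\Pi$ is nonexpansive. By (G2),
$$\mathsf d_G\big(\widehat{\mathsf F}_t(x),\widehat{\mathsf F}_t(y)\big)^2\le r^2\min_{\beta\in[0,1]}\Big[\frac{\beta^2}{s_t^2}+(1-\beta)^2\Lambda^2\Big]=\frac{r^2}{s_t^2+\Lambda^{-2}}.$$

By (G1), we may take $\Lambda_{T-1}=1/s_{T-1}$. The two steps give the backward recursion $\Lambda_t^{-2}=s_t^2+(c_{t+1}\Lambda_{t+1})^{-2}$, whose solution is (5). □

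### A.3 PROOF OF LEMMA 3

Equation (5) gives $\Lambda_t\le c^{T-1-t}/s$, which proves the assertion for $c<1$. For the general assertion, put $r_*=2C/\lambda$, so that $\Gamma=\nu r_*$, and define
$$\omega_t(r)=\sup_{\|x-y\|\le r}\mathsf d_G\big(\mathsf F_t(x),\mathsf F_t(y)\big).$$

**Step 1: a block of updates.** Consider consecutive updates starting at time $t$, and fix their noises $\zeta$. The state after $j$ updates is a deterministic function $X_j(x,p)$ of the starting state $x$ and the sequence $p$ of probe points. Induction in (1) gives
$$\|X_j(x,p)-X_j(y,p)\|\le\rho^j\|x-y\|,\qquad\|X_j(y,p)-X_j(y,p')\|\le\frac{2\eta C}{1-\rho}=r_*.\tag{13}$$
Let $P_x$ be the law of the probe sequence from $x$, given the fixed noises. Given a common history of probes, the next $K$ probes are Gaussian with center $X_j(x,p)$ or $X_j(y,p)$. By (G1), (G2), and (13),
$$\mathsf d_G(P_x,P_y)\le\Big(\frac K{\tau^2}\sum_{j\ge0}\rho^{2j}\Big)^{1/2}\|x-y\|=\nu\|x-y\|.\tag{14}$$

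**Step 2: an initial estimate.** For $t\le T-1$, fix all remaining noises except $\zeta_{T-1}$. No probe depends on $\zeta_{T-1}$, so (14) applies to all remaining probes. Given those probes, the two states just before the last noise differ by at most $\|x-y\|$. Hence (G2) gives
$$\omega_t(r)\le\bar\Lambda r,\qquad\bar\Lambda=\sqrt{\nu^2+s^{-2}}.\tag{15}$$

**Step 3: a block recursion.** Let $t+n_0\le T-1$ and $\|x-y\|\le r$. Given the noises in the next $n_0$ updates, compare the two final laws through the intermediate law
$$\int\mathsf F_{t+n_0}\big(X_{n_0}(y,p)\big)\,P_x(dp).$$
By the first part of (13), the law started from $x$ is within $\omega_{t+n_0}(\rho^{n_0}r)$ of it. By the second part of (13), together with (14) and Lemma 1, the law started from $y$ is within $\mathrm{tv}(\nu r)\,\omega_{t+n_0}(r_*)$ of it. Removing the conditioning yields
$$\omega_t(r)\le\omega_{t+n_0}(\rho^{n_0}r)+\mathrm{tv}(\nu r)\,\omega_{t+n_0}(r_*).\tag{16}$$

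**Step 4: solving the recursion.** Concavity of $\mathrm{tv}$ gives
$$\frac{\nu r}{\sqrt{2\pi}\,A}\le\mathrm{tv}(\nu r)\le\frac{\nu r}{\sqrt{2\pi}}\qquad(0\le r\le r_*).\tag{17}$$
Let $\Omega_t=\sup_{0<r\le r_*}\omega_t(r)/\mathrm{tv}(\nu r)$. By (15) and (17), $\Omega_t\le\sqrt{2\pi}A\bar\Lambda/\nu$ for all $t\le T-1$. By (16), (17), and the choice of $n_0$,
$$\Omega_t\le\big(\rho^{n_0}A+\mathrm{tv}(\Gamma)\big)\Omega_{t+n_0}\le\chi\,\Omega_{t+n_0},\qquad\chi=\Phi(\Gamma/2)\in(\tfrac12,1).$$
Therefore $\omega_t(r)\le A\bar\Lambda\chi^{\lfloor(T-1-t)/n_0\rfloor}r$ for $r\le r_*$. Subdividing a segment extends this bound to all $r$.

Put $j=T-1-t$. If $j\ge1$, then $\widehat{\mathsf F}_t$ inherits the Lipschitz constant of $\mathsf F_{t+1}$ by conditioning on $\zeta_t$. That constant is at most
$$A\bar\Lambda\chi^{\lfloor(j-1)/n_0\rfloor}\le A\bar\Lambda\chi^{j/n_0-1}\le2A\bar\Lambda e^{-j(1-\chi)/n_0}=Me^{-j/W}.$$
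If $j=0$, use $1/s\le M$. □

### A.4 PROOF OF THEOREM 1

Let $\mathcal M_j$ be the final law when updates $t<j$ use $D'$ and updates $t\ge j$ use $D$. Then $\mathcal M_0=\mathcal M(D)$.

**Before the cut.** The runs defining $\mathcal M_t$ and $\mathcal M_{t+1}$ differ only at update $t$. Condition on $\phi_t$ and its probes, which have the same law in both runs. By (2), the states before noise differ by at most $a_tI_t$. Both runs then continue with $\widehat{\mathsf F}_t^D$. The triangle inequality gives
$$\mathsf d_G(\mathcal M(D),\mathcal M_m)\le\sum_{t<m}a_tI_t\Lambda_t.\tag{18}$$

**After the cut.** We prove by backward induction that, for $m\le t\le T$ and $\|x-y\|\le h_t$,
$$\mathsf d_G\big(\mathsf F_t^D(x),\mathsf F_t^{D'}(y)\big)^2\le\sum_{j=t}^{T-1}\Big[\frac{u_j^2}{s_j^2}+\frac{Kh_j^2}{\tau_j^2}\Big].\tag{19}$$
At $t=T$ this holds because $h_T=0$.

For $t<T$, the two probe laws are within $\sqrt Kh_t/\tau_t$. Fix common probe points, and let $x',y'$ be the resulting states before noise. By (2) and (3),
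$$\|x'-y'\|\le\rho_th_t+a_tI_t=u_t+h_{t+1}.$$
Split $x'-y'=e+e'$ with $\|e\|\le u_t$ and $\|e'\|\le h_{t+1}$, taking both to be fixed scalar multiples of $x'-y'$. The laws of $y'+e+s_t\zeta_t$ and $y'+s_t\zeta_t$ are within $u_t/s_t$. Given a common value $w$ of these variables, the next states are $\Pi[w+e']$ and $\Pi w$. They are within $h_{t+1}$, so the induction hypothesis applies. Two applications of (G2) prove (19).

If $K=\infty$ and $h\equiv0$, then $x=y$. The probe stage is absent and the rest of the argument is unchanged.

The state $\phi_m$ has the same law under $\mathcal M_m$ and $\mathcal M(D')$. Condition on it, apply (19) at $t=m$, and combine the result with (18). □

### A.5 PROOF OF THEOREM 2

**Upper bound.** Put $s=\eta\sigma$ and $q=e^{-\gamma}$. We apply Theorem 1 with $u_t=a_tI_t$ and $h_t=0$. The cut $m=0$ gives $\mu(I)^2\le e_\star^2T/s^2$.

For the uniform bound, (6) gives $w_t/w_{t+i}\le e^Bq^i$. With $j=T-1-t$, Lemma 2 therefore yields
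$$s\Lambda_t\le e^B\Big(\sum_{i=0}^jq^{-2i}\Big)^{-1/2}=e^Bq^j\sqrt{\frac{1-q^2}{1-q^{2j+2}}}.$$
Choose $N=\lceil(B+1)/\gamma\rceil$ and $m=\max\{T-N,0\}$. Then $e^Bq^N\le e^{-1}$, and $q^{2j+2}\le e^{-2}$ for $j\ge N$. Hence
$$s\sum_{t<m}\Lambda_t\le\frac{e^{-1}}{\sqrt{1-e^{-2}}}\cdot\frac{\sqrt{1-q^2}}{1-q}\le\sqrt{\frac2{e^2-1}}\cdot\frac1{\sqrt{1-q}}\le\frac{3/5}{\sqrt{1-q}}.$$
Also $1/(1-q)=\frac12+\frac12\coth(\gamma/2)\ge\frac12+\frac1\gamma$, so
$$N\le\frac{B+1}\gamma+1\le\frac{B+1}{1-q}+\frac12\le\frac{B+3/2}{1-q}.$$
The first term of (4) is at most $e_\star\sqrt N/s$. Adding the two estimates proves (7).

**Lower bound.** Take $\mathcal K=\mathbb R^d$, $\kappa_t=0$, and $\eta\lambda_t\le1$. Give the changed record the loss $-C\langle e,\phi\rangle$ for a unit vector $e$, and leave every other slot empty. The gradient is constant, so the probes have no effect. Both final laws are Gaussian, and (G1) gives their squared distance as
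$$\frac{a^2}{s^2}\cdot\frac{\big(\sum_t\tilde w_tI_t\big)^2}{\sum_t\tilde w_t^2},\qquad a=\frac{\eta C}{b},\qquad\tilde w_t=\prod_{j=t+1}^{T-1}\rho_j.\tag{20}$$

Now take $I\equiv1$ and $k=\lfloor B/\gamma\rfloor$. For a large constant $\tau$, choose the anchors so that $c_t=1$ on the last $k$ updates and $c_t=q$ on all others. This schedule satisfies (6). As $\tau\to\infty$ we have $\rho_t\to c_t$. Letting $T\to\infty$ next, the second factor in (20) tends to
$$\frac{\big(k+1/(1-q)\big)^2}{k+1/(1-q^2)}.$$
Multiply by $1-q$ and let $\gamma\to0$. The limit is $(B+1)^2/(B+\frac12)>B+\frac32$. □

### A.6 PROOF OF THEOREM 3

**Part (a).** Put $m=\max\{T-N,0\}$. By (18) and Lemma 3,
$$\mathsf d_G(\mathcal M(D),\mathcal M_m)\le aM\sum_{j\ge N}e^{-j/W}\le aM(1+W)e^{-N/W}.$$
The left side is zero when $m=0$. It remains to bound $\mathsf d_G(\mathcal M_m,\mathcal M(D'))$.

*General $\mathcal K$.* Let $(u,h)$ attain $\mu_{\rm caus}(I)$. Following the truncation used by Anonymous (2026), define
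$$h'_m=0,\qquad h'_{t+1}=[\rho h'_t+aI_t-u_t]_+,\qquad u'_t=\rho h'_t+aI_t-h'_{t+1}.\tag{21}$$
Induction gives $0\le h'_t\le\min\{h_t,\bar h\}$ and $0\le u'_t\le u_t$. Thus $(u',h')$ is feasible from $m$. By (19),
$$\mathsf d_G(\mathcal M_m,\mathcal M(D'))^2\le\mu_{\rm caus}(I)^2+(T-m)K\bar h^2/\tau^2 .$$
This proves (8), and the choice $N=T$ proves (9).

*The case $\mathcal K=\mathbb R^d$.* Condition on the common state $\phi_m$. We claim that, given the probes $p_m,\dots,p_{t-1}$, the state $\phi_t$ of the run on $D$ has law $\mathcal N(x_t^D,\Sigma_tI_d)$. Here $x_m^D=\phi_m$, $\Sigma_m=0$, and
$$
\begin{aligned}
k_t&=\frac{\Sigma_t}{\Sigma_t+\tau^2/K},\qquad\Sigma_{t+1}=\rho^2(1-k_t)\Sigma_t+s^2,\\
x_{t+1}^D&=\rho\big[(1-k_t)x_t^D+k_t\bar p_t\big]-\eta\widehat g_t^D(p_t),
\end{aligned}
$$
where $\bar p_t$ is the average of the $K$ probes. Indeed, the probes are independent Gaussian observations of $\phi_t$. Observing them gives a Gaussian posterior with the bracketed mean and variance $(1-k_t)\Sigma_t$. Given $p_t$, the gradient term is a constant, so the update is affine. This proves the claim by induction. The same recursion holds for $D'$, with the same variances.

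Set $d_m=0$ and $d_{t+1}=\rho d_t+aI_t$. For a common probe history, (2) gives $\|x_t^D-x_t^{D'}\|\le d_t\le\bar h$. The centered Gaussian part of $\phi_t$ has the same conditional law in both runs. Conditioning on it shows that the next probe laws are within $\sqrt Kd_t/\tau$. Given all probes, the final laws are within $d_T/\sqrt{\Sigma_T}$. By (G2),
$$\mathsf d_G(\mathcal M_m,\mathcal M(D'))^2\le(T-m)\frac{K\bar h^2}{\tau^2}+\frac{d_T^2}{\Sigma_T}.\tag{22}$$

We compare $\Sigma_t$ with $V_t=s^2\sum_{j<t-m}\rho^{2j}$. They agree at $t=m+1$, and $\Sigma_t\le V_t\le s^2/(1-\rho^2)$. With $f(y)=y/(\rho^2+s^2y)$, for $t\ge m+1$ we have
$$\frac1{\Sigma_{t+1}}=f\Big(\frac1{\Sigma_t}+\frac K{\tau^2}\Big),\qquad\frac1{V_{t+1}}=f\Big(\frac1{V_t}\Big).$$
For $y\ge(1-\rho^2)/s^2$, the derivative satisfies $0\le f'(y)\le\rho^2$. Therefore
$$\frac1{\Sigma_{t+1}}-\frac1{V_{t+1}}\le\rho^2\Big(\frac1{\Sigma_t}-\frac1{V_t}+\frac K{\tau^2}\Big),\qquad\text{and so}\qquad\frac1{\Sigma_T}\le\frac1{V_T}+\frac K{\tau^2(1-\rho^2)}.$$
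Finally, $d_T^2/V_T\le\mu_{\rm lin}(I)^2/(1-\rho^{2N})$, and $d_T^2/V_T=\mu_{\rm lin}(I)^2$ when $m=0$. Substitution in (22) proves (8) and (9).

**Part (c).** The lower bound is (20). Every schedule feasible from $0$ satisfies
$$\sum_t\rho^{T-1-t}u_t=a\sum_t\rho^{T-1-t}I_t,$$
so Cauchy–Schwarz gives $\mu_{\rm caus}\ge\mu_{\rm lin}$. For $I\equiv1$, choose $u_t$ proportional to $\rho^{T-1-t}$ and satisfying this identity. Its cost is $\mu_{\rm lin}^2$, and it remains to check feasibility. For $\rho>0$,
$$\rho^{T-k}h_k=\sum_{t<k}\rho^{T-1-t}(a-u_t).$$
Since $u_t$ is nondecreasing, the summands are first nonnegative and then nonpositive. Their total over $t<T$ is zero, so every $h_k$ is nonnegative and $h_T=0$. For $\rho=0$, the schedule is $u=(0,\dots,0,a)$, which is also feasible.

**Part (b).** Applying (21) with $m=0$ to the optimal full-batch allocation gives a feasible schedule for any pattern at no greater cost. Hence
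$$\mu_{\rm lin}(I)^2\le\mu_{\rm caus}(I)^2\le\mu_1^2E_T(\rho)\le\mu_1^2\,\frac{1+\rho}{1-\rho}.$$
As $b\to\infty$, the time $W$ is fixed, $aM$ is bounded, and $\bar h=O(1/b)$. Take
$$N=\big\lceil2\max\{W,(1-\rho)^{-1}\}\log b\big\rceil .$$
Then $\rho^{2N}\le b^{-4}$ and $e^{-N/W}\le b^{-2}$. Squaring (8) gives (10), with a constant that depends only on the fixed parameters. □

### A.7 PROOF OF PROPOSITION 1

Case 3 follows from Theorem 3(b) and (c).

For the other cases, fix a unit vector $e$ and write $x=\langle e,\phi\rangle$. Give the changed record the loss $-Cx$. The other $b-1$ records share a loss whose clipped and smoothed gradient is $-f(x)e$, chosen as follows.

- In case 1, take $e$ orthogonal to all $KT$ public probe vectors and use the loss $-\lambda x^2/2$. The probes do not change $x$, so $f(x)=\mathrm{clip}_C(\lambda x)$ and $f'(0)=\lambda$.
- In case 2, use the loss $-C|x|$. Then $f(x)=C(2\Phi(x/\tau)-1)$ and $f'(0)=L$.

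In both cases $f(0)=0$. The variable $y_t=\langle e,\phi_t\rangle/s$ obeys
$$y_{t+1}=\rho y_t+\Big(1-\frac1b\Big)\frac{\eta f(sy_t)}s+\iota\mu_1+\langle e,\zeta_t\rangle,$$
where $\iota\in\{0,1\}$ indicates whether the changed record is present.

Use the same noises for all $b$. Since $s=\eta C/(b\mu_1)\to0$, induction on $t$ shows that $y_T$ converges almost surely to the solution of the linear recursion with coefficient $\varrho=\rho+\eta f'(0)$. This coefficient is $1$ in case 1 and $c$ in case 2. The limiting law is
$$\mathcal N\Big(\iota\mu_1\sum_{j<T}\varrho^j,\ \sum_{j<T}\varrho^{2j}\Big).$$
Applying Definition 1 to the test $\mathbf 1\{y_T>0\}$ gives $\liminf\mu^2\ge\mu_1^2E_T(\varrho)$. □

## B PROOF OF THE ADAPTIVE PRIVACY GUARANTEE

The monitor probes are centered at $\phi_0$, so their law does not depend on the data. Given these probes, the query at checkpoint $t$ has sensitivity at most $\bar a_t$, by (2) and the reverse triangle inequality. By (G1) and (G2), the squared distance between the two laws of the bit vector is at most $\sum_{t\in\mathcal Q}\bar a_t^2/\sigma_{\rm m}^2$.

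Fix a bit vector. Both runs then use the same deterministic anchors and the same stopping time, which is at most $T$. For every interval of completed updates,
$$\sum_{t=j}^{k-1}(\log c_t+\gamma)\le H_k-H_j\le B_\star.$$
Thus (6) holds with $B=B_\star$. The training randomness is independent of the bits, so Theorem 2 applies with $e_\star\le\eta\max_t\bar a_t$. If no update is made, the conditional distance is zero. The resulting bound is uniform over bit vectors, and (G2) proves Theorem 4. □
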